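# Mode Consensus With 2K−3 State Variables Is Optimal Among Additively Coupled Plug-and-Play Protocols of Bounded Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many real state variables an agent needs for plug-and-play mode consensus. The protocols considered have additive pairwise coupling and a semialgebraic description whose complexity does not grow with the number $N$ of agents. Gains are arbitrary and arithmetic is exact. Let $K\ge2$, and let there be $n\ge2K-1$ possible attributes. If the mode is known to occur more than $N/K$ times, then $2K-3$ variables suffice on every connected graph, and fewer do not suffice on a large star. The algorithm of Huang, Shim, Yu and Anderson uses $2K-1$ when $K\nmid N$, so exactly two of its variables can be saved. The optimum is $2K-2$ if the frequency bound must also be checked, and $n-1$ if no bound is given. Finally, a convex program needs exactly $2\lfloor1/\theta\rfloor-1$ decision variables to reveal the mode of every probability vector with largest entry at least $\theta$, provided $n\ge2\lfloor1/\theta\rfloor+1$.

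**Index Terms**—Consensus, Mode computing, Blended dynamics, Plug-and-play, Lower bounds

## I. Introduction

In mode consensus, each agent of a network holds one of $n$ attributes, and every agent must learn a most frequent one. Huang, Shim, Yu and Anderson [1] gave continuous-time algorithms that do this in finite time and recover after agents join or leave. Their direct algorithm uses $n$ state variables per agent. When the mode occurs at least $N/K$ times, their second algorithm uses $2K+1$ variables, or $2K-1$ if $K\nmid N$. It estimates the network size, selects candidates by order statistics, and counts each candidate. Spending two variables on every candidate looks like a feature of this particular design. We show that, in a broad class of protocols, the factor two is unavoidable.

Earlier lower bounds in distributed computing measure discrete resources. Ref. [2] bounds the number of rounds needed to find the mode with short messages. Ref. [3] shows that population protocols need $n^2-n$ states for plurality, and [4] gives protocols with $O(n^3)$ states. Ref. [5] bounds the memory of self-stabilizing algorithms by examining their rest configurations. Such counting arguments do not bound the number of exact real variables.

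Real dimension has been studied in learning theory. A convex surrogate for the mode needs dimension $n-1$ in general [6]. The underlying principle, isolated in [7], is that the distributions sharing a minimizer contain a flat of small codimension. We borrow this principle. Ref. [8] uses vectors of quantiles to reduce the dimension when the mode has a clear lead. Ref. [9] studies the trade-off between dimension and a lower bound $\theta$ on the mode's probability, with guarantees for $\theta>1/2$. These works concern convex losses and real probability vectors. A network protocol need not be convex or even convergent, and it is only tested on integer populations.

In this paper, protocols are additively coupled and semialgebraic of bounded complexity. For every population, their states must return to a convex initialization set within a dwell time. This class contains the direct algorithm of [1] and the simultaneous form of its second algorithm. For $K\ge2$, $n\ge2K-1$ and large $N$, the optimal numbers of variables are as follows.

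| Information on the mode frequency | Variables in [1] ($K\nmid N$) | Optimum |
|---|---|---|
| None | $n$ | $n-1$ |
| Known to exceed $N/K$ | $2K-1$ | $2K-3$ |
| Same bound, to be checked | $2K-1$ | $2K-2$ |

The upper bounds hold on every connected graph, without a leader. The lower bounds hold on a star, even if the protocol has a leader and knows $N$. They assume no noise and no limit on precision. To pass from real to integer populations, we adapt an argument of Katz and Rogers [10] on line segments in semialgebraic sets.

Section II sets up the model. Section III gives the algorithm and Section IV the lower bound. Section V treats convex programs, Section VI works through an example, and Section VII concludes.

## II. Notation and Preliminaries

### A. Underlying network

The agents $1,\dots,N$ are the vertices of a connected undirected graph, and $\mathcal N_i$ is the neighbor set of agent $i$. Agent $i$ holds an attribute $a_i\in\Omega=\{1,\dots,n\}$, where $n\ge2$. The number of agents holding $a$ is $\mathcal F(a)$, and $a^*$ denotes a mode. We write $\langle z\rangle$ for the element of $\Omega$ nearest to $z$, with ties rounded down.

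### B. Protocols

An *additively coupled protocol with $d$ state variables* has states $x_i\in\mathbb R^d$ obeying

$$\dot x_i\in F_i(x_i,a_i)+\sum_{j\in\mathcal N_i}u_{ij},\qquad (u_{ij},u_{ji})\in\Psi(x_i,x_j)\ \text{ for each edge } i<j. \tag{1}$$

The output of agent $i$ is $h_i(x_i)\in\Omega\cup\{\bot\}$. Agent 1 may be a leader with its own $F_1$ and $h_1$. All other agents share $F_i=F$ and $h_i=h$.

The maps $F_1,F,\Psi$ are upper semicontinuous with nonempty compact convex values. This covers continuous laws, and also discontinuous ones with each term regularized in the sense of Filippov. A solution is a locally absolutely continuous function satisfying (1) almost everywhere.

### C. The problems of interest

**Problem 1.** Output a mode.

**Problem 2.** Output a mode if $\mathcal F(a^*)>N/K$. Otherwise any output is allowed.

**Problem 3.** Output a mode if $\mathcal F(a^*)>N/K$, and output $\bot$ otherwise.

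When $K\nmid N$, these are the tasks of Algorithm 1, Algorithm 2, and one pass of the loop in Algorithm 3 of [1]. Put

$$d_1=n-1,\qquad d_2=2K-3,\qquad d_3=2K-2 .$$

**Assumption 1.** In Problems 2 and 3, $K\ge2$ is an integer and $n\ge2K-1$.

### D. Plug-and-play

The next definition formalizes the local initialization and dwell time of [1].

**Definition 1.** A protocol comes with a time $T>0$ and a compact convex set $\mathcal K\subset\mathbb R^d$ with nonempty interior. It *solves* a problem on a graph if, for every assignment of attributes, every maximal solution with $x(0)\in\mathcal K^N$ satisfies the following.

(a) It exists for all $t\ge0$, and $x_i(t)\in\operatorname{int}\mathcal K$ for all $i$ and all $t\ge T$.

(b) All outputs meet the requirement of the problem for all $t\ge T$.

Condition (a) is imposed even when the frequency bound fails, so that the network can recover from a temporary violation. Convergence of the states is not required.

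### E. Complexity

A set is *semialgebraic* if membership is determined by the signs of finitely many polynomials. Its *complexity* is the least possible sum of their degrees. The complexity of a protocol is the total complexity of:

- the set $\mathcal K$;
- the graphs of $F_1(\cdot,a)$ and $F(\cdot,a)$ over $\mathcal K$, and of $\Psi$ over $\mathcal K^2$;
- the level sets of $h_1$ and $h$ in $\mathcal K$.

Coefficients are not counted, so gains and thresholds may depend on $N$ in any way.

**Remark 1.** The direct algorithm of [1] is linear, and the simultaneous form of its Algorithm 2 is piecewise affine. The latter rounds an estimate of $N$, but for given $N$ one may let $\mathcal K$ confine this estimate to $[N-0.45,N+0.45]$. The number of pieces then depends only on $n$ and $K$.

We use two standard facts.

**(S1)** Let $E\ge2$. Consider a set defined by a first-order formula of fixed shape, built from sets of complexity at most $E$ and polynomials of fixed degree with arbitrary real coefficients. Its complexity and its number of connected components are at most $E^C$, where $C$ depends only on the shape [11, Chs. 11 and 14].

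**(S2)** From a semialgebraic family of nonempty sets, one can select a point of each member by a formula of fixed shape. A semialgebraic map on $A\subset\mathbb R^r$ is $C^1$ on an open set $A'\subset A$ such that $A\setminus A'$ has measure zero [12, Chs. 6 and 7].

## III. Mode Consensus Algorithm With Fewer State Variables

We keep the idea of [1] that quantiles supply the candidates, and make two changes. Working with proportions removes the estimate of $N$. Storing differences of frequencies removes one counter.

Let $\bar N\ge N$ be known, and put $\eta=1/(2K\bar N)$. Let $H$ be the unit step with $H(0)=[0,1]$, and let $\chi(z)=\max\{0,1-2|z|\}$. For $k=1,\dots,K-1$ and $\sigma\in\{0,1\}$, consider

$$\dot z_i^k\in \frac kK-H(z_i^k-a_i)+\gamma\sum_{j\in\mathcal N_i}\operatorname{sgn}(z_j^k-z_i^k), \tag{2}$$

$$\dot y_i^k\in -y_i^k+\chi(z_i^k-a_i)-\sigma\chi(z_i^1-a_i)+\gamma\sum_{j\in\mathcal N_i}\operatorname{sgn}(y_j^k-y_i^k). \tag{3}$$

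Here $\operatorname{sgn}(0)=[-1,1]$, with opposite values taken at the two ends of an edge. Finite-time synchronization by sign coupling is a known device; see, e.g., [13].

**Algorithm A** (run at every agent $i$).

1. Start from any $z_i^k\in[0,n+1]$ and $y_i^k\in[-2,2]$. These intervals define $\mathcal K$.
2. Run (2)–(3), with $\sigma=1$ for Problem 2 and $\sigma=0$ for Problem 3. When $\sigma=1$, the variable $y_i^1$ is set to zero and is not stored.
3. Let $\hat k$ be the smallest index maximizing $y_i^k$, and return $\langle z_i^{\hat k}\rangle$. For Problem 3, return $\bot$ instead if $y_i^{\hat k}\le1/K+\eta$.

For Problem 1, let $k=1,\dots,n$, replace (2) by the constants $z_i^k=k$, and take $\sigma=1$. Set $K=1$ in the formulas for $\eta$ and $T$.

**Theorem 1.** *Suppose Assumption 1 holds and $\gamma\ge4\bar N$. For $j=1,2,3$, Algorithm A solves Problem $j$ on every connected graph with $N\le\bar N$, using $d_j$ state variables and*

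$$T=n(1+K\bar N)+\ln(8K\bar N).$$

*All outputs coincide for $t\ge T$, the set $\mathcal K^N$ is forward invariant, and the complexity is bounded by a function of $n$.*

The proof is given in Appendix A.

**Remark 2.** Because $\mathcal K^N$ is invariant, changes to the network may occur at any time. The outputs are correct $T$ time units after the last change. Any agent may leave, provided the graph stays connected.

**Remark 3.** If only $\mathcal F(a^*)\ge N/K$ is known, run Algorithm A with $K+1$ in place of $K$. (The proof of Theorem 1 does not use $n\ge2K-1$.) This takes $2K-1$ variables, against $2K+1$ in [1].

## IV. Lower Bound on the Number of State Variables

**Theorem 2.** *Suppose Assumption 1 holds, and let $j\in\{1,2,3\}$. There is a constant $C$, depending only on $n$, with the following property. Let an additively coupled protocol have $d<d_j$ state variables and complexity at most $E$, where $E\ge2$. If it solves Problem $j$ on the star with $N$ agents centered at agent 1, then*

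$$N\le E^C .$$

Thus $d_j$ is the exact optimum among protocols of bounded complexity. It remains so if the complexity may grow like $N^{o(1)}$.

### A. Two lemmas

The first lemma shows that the plug-and-play property forces an equilibrium, even for a protocol designed to oscillate.

**Lemma 1.** *Let $G$ be upper semicontinuous on $\mathbb R^\nu$ with nonempty compact convex values. Let $\mathcal X$ be compact and convex with nonempty interior. Suppose every maximal solution of $\dot\xi\in G(\xi)$ starting in $\mathcal X$ exists on $[0,T]$ and has $\xi(T)\in\operatorname{int}\mathcal X$. Then $0\in G(\xi)$ for some $\xi\in\mathcal X$.*

The second lemma will turn failures at real populations into a failure at an integer population.

**Lemma 2.** *Let $U\subset[0,1]^r$ be a polytope with nonempty interior, and let $0<\epsilon<1$. There is $C=C(U,\epsilon)$ with the following property. Let $M$ be a positive integer, and let $B\subset[0,1]^r$ be semialgebraic of complexity at most $E$, where $E\ge2$. Suppose that*

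1. *$B$ contains no point of $M^{-1}\mathbb Z^r$;*
2. *for every $p\in U\cap M^{-1}\mathbb Z^r$, there is $\lambda\in\mathbb R^r$ with $p+t\lambda\in B$ for all $t\in[1-\epsilon,1]$.*

*Then $M\le E^C$.*

The lemmas are proved in Appendices B and C.

### B. Proof of Theorem 2

Let $m=n$ for Problem 1, and $m=2K-1$ otherwise. Put $M=N-1$ and $\epsilon=1/(6m)$. By enlarging $C$, we may assume $M>2m^2$.

Give the center attribute 1, and give the leaves attributes in $\{1,\dots,m\}$. A *profile* is a point $p$ of the probability simplex $\Delta\subset\mathbb R^m$. It is *integral* if $Mp\in\mathbb Z^m$, in which case it describes a star where $Mp_a$ leaves hold $a$.

For any profile, let $\mathcal F_p(1)=Mp_1+1$, let $\mathcal F_p(a)=Mp_a$ for $2\le a\le m$, and let $\mathcal F_p(a)=0$ for $a>m$. An output is *wrong for $p$* if it violates the requirement of Problem $j$ for these frequencies, which need not be integers.

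*Step 1: the reduced system.* For $p\in\Delta$, consider

$$\dot s\in F_1(s,1)+M\sum_{a=1}^m p_au_a,\qquad \dot\xi_a\in F(\xi_a,a)+u_a',\qquad (u_a,u_a')\in\Psi(s,\xi_a). \tag{4}$$

Its right-hand side is upper semicontinuous with nonempty compact convex values. If $p$ is integral, every solution of (4) gives a solution of (1): the center takes the state $s$, and each leaf holding $a$ takes the state $\xi_a$.

Let $B$ be the set of profiles $p$ for which (4) has an equilibrium in $\mathcal K^{m+1}$ whose output $h_1(s)$ is wrong for $p$. An equilibrium is a constant solution, so by Definition 1(b), $B$ contains no integral profile. Since $M$ enters only as a coefficient, (S1) bounds the complexity of $B$ by $E^{C}$ with $C=C(n)$.

*Step 2: profiles sharing an equilibrium.* Let

$$U=\{p\in\Delta:\ |mp_a-1|\le\epsilon\ \text{ for all } a\},$$

and fix an integral $p\in U$. Every $p_a$ is positive, so (4) inherits Definition 1(a). By Lemma 1, it has an equilibrium in $\mathcal K^{m+1}$. Let $o=h_1(s)$ be the output there.

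At this equilibrium, the equation of the center reads

$$0=f+M\sum_ap_au_a=\sum_ap_av_a,\qquad v_a:=f+Mu_a\in\mathbb R^d,$$

for some $f\in F_1(s,1)$. The equations of the leaves do not contain $p$. Now let $\lambda\in\mathbb R^m$ satisfy

$$\sum_a\lambda_av_a=0,\qquad\sum_a\lambda_a=0,\qquad\|\lambda\|_\infty=\frac{1-\epsilon}m. \tag{5}$$

Then for $0\le t\le1$ the vector $q=p+t\lambda$ is a profile, and *the same point is an equilibrium for $q$*. The first two conditions in (5) are $d+1$ homogeneous linear equations in $m$ unknowns.

*Step 3: making the output wrong.* We choose $\lambda$ so that $q=p+t\lambda\in B$ for all $t\in[1-\epsilon,1]$.

For Problem 2, we have $d+2<m$. Hence (5) has a solution that also satisfies $\lambda_o=0$ if $o\in\{1,\dots,m\}$. Changing its sign if necessary, we have $\lambda_b=(1-\epsilon)/m$ for some $b$. Then

$$mq_b\ge(1-\epsilon)(2-\epsilon)\ge2-3\epsilon\ge2-\frac1{2K}.$$

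Since $m=2K-1$ and $M>2m$, this gives

$$\mathcal F_q(b)\ge\frac MK+\frac M{2Km}>\frac NK. \tag{6}$$

So $q$ satisfies the frequency bound. If $o\in\{1,\dots,m\}$, then $q_o=p_o\le(1+\epsilon)/m$, and

$$\mathcal F_q(b)-\mathcal F_q(o)\ge\frac{M(1-4\epsilon)}m-1>0 .$$

Otherwise $o$ is $\bot$ or an attribute of frequency zero. In each case $o$ is wrong for $q$.

For Problem 3, note that $m-K-K\epsilon\ge5/6$. Together with $M>2m^2$, this gives

$$\max_a\mathcal F_p(a)\le\frac{M(1+\epsilon)}m+1\le\frac NK .$$

As $p\notin B$, it follows that $o=\bot$. Since $d+1<m$, (5) has a solution, and we may take $\lambda_b=(1-\epsilon)/m$ for some $b$. Then (6) holds, so $\bot$ is wrong for $q$.

For Problem 1, we have $o\in\Omega$ because $p\notin B$. Again $d+1<m$, so (5) has a solution, and we may take $\lambda_o\le0$. Its entries sum to zero, so the largest one satisfies $\lambda_b\ge\|\lambda\|_\infty/m$. Therefore

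$$m(q_b-q_o)\ge\frac{(1-\epsilon)^2}m-2\epsilon\ge\frac1{2m}.$$

Hence $\mathcal F_q(b)-\mathcal F_q(o)\ge M/(2m^2)-1>0$, and $o$ is wrong for $q$.

*Step 4: return to integer populations.* Use the first $r=m-1$ entries as coordinates on $\Delta$. The integral profiles are then the points of $\Delta$ in $M^{-1}\mathbb Z^r$. Steps 1 and 3 verify the two hypotheses of Lemma 2. It follows that $N=M+1\le E^C$, after enlarging $C$. ∎

### C. Scope of the bound

**Remark 4.** The factor two comes from the doubling in Step 3. Among $2K-1$ nearly equal frequencies, doubling any one pushes it above $N/K$. The bound does not depend on resolving near ties. For Problem 2, the estimates above give $\mathcal F_q(o)<\frac23\mathcal F_q(b)$ whenever $o\in\Omega$. The same proof therefore applies if the output only needs two thirds of the mode's frequency.

**Remark 5.** The proof also applies when (4) is replaced by $\dot s\in F_1(s,1)+M\sum_ap_aF(s,a)$, which is the blended dynamics up to a time scaling. So on any graph, the bound holds for designs whose blended dynamics themselves satisfy Definition 1.

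**Remark 6.** Some restriction on complexity is necessary. Choose numbers $c_a\in[-1,1]$ that are linearly independent over $\mathbb Q$, and run the single equation

$$\dot y_i\in-y_i+c_{a_i}+\gamma\sum_{j\in\mathcal N_i}\operatorname{sgn}(y_j-y_i).$$

As in Appendix A, all states converge to $\sum_ac_a\mathcal F(a)/N$. For $N\le\bar N$ there are finitely many vectors of proportions, and they have distinct limits. A lookup table then returns the mode in finite time. Theorem 2 shows that any such saving needs a description of size at least $N^{1/C}$.

## V. Mode Consensus by Convex Optimization

It is observed in [1] that distributed convex optimization finds order statistics directly but does not appear to handle the mode. We now determine how many decision variables the mode takes. In this section the proportions are arbitrary real numbers, as with weighted agents, and complexity is unrestricted.

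**Definition 2.** A *convex program of dimension $d$* consists of a nonempty compact convex set $\mathcal K\subset\mathbb R^d$, continuous convex costs $\ell_a:\mathcal K\to\mathbb R$ for $a\in\Omega$, and a map $h:\mathcal K\to\Omega$. It *reveals the mode at level $\theta$* if, for every probability vector $p$ with $\max_ap_a\ge\theta$, every minimizer $s$ of $\sum_ap_a\ell_a$ satisfies $h(s)\in\arg\max_ap_a$.

**Theorem 3.** *Let $0<\theta\le1$, $L=\lfloor1/\theta\rfloor$ and $n\ge2L+1$. The least dimension of a convex program that reveals the mode at level $\theta$ is $2L-1$.*

*Proof.* For the lower bound we use the van Kampen–Flores theorem [14, Sec. 5.1]. It states that, for every continuous map from the $(L-1)$-skeleton of the $2L$-simplex to $\mathbb R^{2L-2}$, some two disjoint faces have intersecting images.

Suppose $d\le2L-2$. For $\rho>0$, the minimizer of $\sum_ap_a\ell_a(s)+\rho\|s\|^2$ is unique and continuous in $p$. Hence two probability vectors with disjoint supports, each of size at most $L$, have the same minimizer. Let $\rho\to0$ along a subsequence on which both vectors and their minimizer converge. We obtain $p$ and $q$ with disjoint supports of size at most $L$, and a point $s$ minimizing both unregularized costs. Each of $p$ and $q$ has an entry of at least $1/L\ge\theta$. So $h(s)$ lies in both supports, a contradiction.

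For the upper bound, let $\delta=\frac12\big(\theta-\frac1{L+1}\big)>0$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(0)=1$ and $\psi(z)=0$ for $|z|\ge1/2$. Use variables $z^1,\dots,z^L\in[0,n+1]$ and $y^2,\dots,y^L\in[-1,1]$, and set

$$g_a=\Lambda\|z\|^2+\frac12\sum_{k=2}^L\big(y^k-\psi(z^k-a)+\psi(z^1-a)\big)^2,$$

$$\ell_a=\sum_{k=1}^L\Big(\max\{z^k-a,0\}-\frac{kz^k}{L+1}\Big)+\rho\,g_a .$$

The $yy$-block of the Hessian of $g_a$ is the identity, and the other terms, apart from $2\Lambda I$, are bounded on the box. By the Schur complement criterion, all $g_a$ are convex on the box for large $\Lambda$. Fix such a $\Lambda$. Then choose $\rho>0$ so that $\rho|\partial g_a/\partial z^k|<\delta$ on the box for all $a$ and $k$.

Let $a^*$ be a mode with $p_{a^*}\ge\theta$, and write $P(a)=\sum_{b\le a}p_b$. The interval $[P(a^*-1)+\delta,\,P(a^*)-\delta]$ lies in $(0,1)$ and has length at least $1/(L+1)$. It therefore contains $k^*/(L+1)$ for some $1\le k^*\le L$. The total cost is strictly decreasing in $z^{k^*}$ to the left of $a^*$, and strictly increasing to the right. So every minimizer has $z^{k^*}=a^*$.

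Every minimizer also has $y^k=\mu_k-\mu_1$, where $\mu_k=\sum_ap_a\psi(z^k-a)\le p_{\langle z^k\rangle}$. Put $y^1=0$, let $\hat k$ be the smallest index maximizing $y^k$, and output $\langle z^{\hat k}\rangle$. This is a mode, because

$$p_{\langle z^{\hat k}\rangle}\ge\mu_{\hat k}\ge\mu_{k^*}=p_{a^*}.\qquad ∎$$

For $\theta=1/K$, the dimension is $2K-1$. For $n\ge2K+1$, the count in Remark 3 is thus optimal among convex programs.

## VI. Example

Take the population simulated in [1], with $N=40$, $K=3$ and frequencies

$$[5,6,7,16,1,1,1,1,1,1].$$

The cumulative counts begin $5,11,18,34$. The levels $40/3$ and $80/3$ fall within the blocks of attributes 3 and 4, so Algorithm A reaches $z^1=3$ and $z^2=4$. Its third variable converges to $y^2=(16-7)/40>0$, and the output is 4. On this instance, the first two algorithms of [1] use ten and five variables.

## VII. Conclusion

Among additively coupled plug-and-play protocols of bounded complexity, mode consensus under the bound $\mathcal F(a^*)>N/K$ takes exactly $2K-3$ state variables, for $n\ge2K-1$ and large $N$. Checking the bound takes one more.

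Three cases remain open. When $K\mid N$ and the bound is $\mathcal F(a^*)\ge N/K$, Theorem 2 and Remark 3 only place the network optimum between $2K-3$ and $2K-1$. On graphs of bounded degree, our lower bound covers only the designs of Remark 5. Couplings that are not sums over edges lie outside the model.

## Appendix

### A. Proof of Theorem 1

The number of variables and the bound on complexity can be read off from Algorithm A. We first treat Problems 2 and 3.

*Synchronization.* Fix one coordinate $w$, and let $f_i$ be the uncoupled part of $\dot w_i$. Let $\bar w=\max_iw_i$, and let $S$ be the set of agents attaining it. For almost every $t$, all $i\in S$ have $\dot w_i=\dot{\bar w}$. On summing over $S$, the edges inside $S$ cancel, so

$$|S|\,\dot{\bar w}=\sum_{i\in S}f_i-\gamma\,e(S), \tag{7}$$

where $e(S)$ is the number of edges leaving $S$. The analogous identity holds for the minimum.

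Above the initialization interval of $w$ we have $f_i<0$, and below it $f_i>0$. By (7), $\mathcal K^N$ is forward invariant, so solutions exist for all time. On this set $|f_i|\le3$.

While the $w_i$ are not all equal, $e(S)\ge1$ by connectivity. The spread $\max_iw_i-\min_iw_i$ then has derivative at most $6-2\gamma/N\le-2$. The initial spread is at most $2n$, so all agents agree for $t\ge n$.

Let $p_a=\mathcal F(a)/N$. Averaging (2)–(3) over the agents gives, for $t\ge n$,

$$\dot z^k\in\frac kK-\sum_ap_aH(z^k-a),\qquad \dot y^k=-y^k+\mu_k-\sigma\mu_1, \tag{8}$$

where $\mu_k=\sum_ap_a\chi(z^k-a)\le p_{\langle z^k\rangle}$.

*Candidates.* The first right-hand side in (8) is nonincreasing in $z^k$. It contains zero exactly on a nonempty closed interval $Q_k\subset[1,n]$. Its values are intervals with endpoints in $(KN)^{-1}\mathbb Z$. So outside $Q_k$, the variable $z^k$ moves toward $Q_k$ with speed at least $1/(KN)$. It arrives by time $n+nK\bar N$, and by monotonicity it is constant afterwards.

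Suppose $p_{a^*}>1/K$. The open interval from $\sum_{a<a^*}p_a$ to $\sum_{a\le a^*}p_a$ then contains $k^*/K$ for some $1\le k^*\le K-1$. Hence $Q_{k^*}=\{a^*\}$ and $\mu_{k^*}=p_{a^*}$.

*Comparison.* Once the $z^k$ are constant, (8) gives

$$|y^k(t)-(\mu_k-\sigma\mu_1)|\le\frac3{8K\bar N}<\eta\qquad(t\ge T).$$

For every population, the state is therefore in the interior of $\mathcal K$ for $t\ge T$. If $p_{a^*}>1/K$, then

$$p_{\langle z^{\hat k}\rangle}\ge\mu_{\hat k}>\mu_{k^*}-2\eta\ge p_{a^*}-\frac1N .$$

Proportions are multiples of $1/N$, so $\langle z^{\hat k}\rangle$ is a mode.

In Problem 3 we have $\sigma=0$. If $p_{a^*}>1/K$, then $p_{a^*}\ge1/K+1/(KN)\ge1/K+2\eta$, so $y^{k^*}>1/K+\eta$. If $p_{a^*}\le1/K$, then every $y^k<1/K+\eta$. Thus $\bot$ is returned exactly when required.

For Problem 1, we have $\mu_k=p_k$ for all $k\in\Omega$. The synchronization and comparison steps apply with $k^*=a^*$. ∎

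### B. Proof of Lemma 1

We use Horn's theorem [15]. Let $\phi_t$ be a continuous flow, and let $S_0\subset S_1\subset S_2$ be nonempty convex sets with $S_0,S_2$ compact and $S_1$ open in $S_2$. If $\phi_t(S_1)\subset S_2$ for $0\le t\le T$ and $\phi_T(S_1)\subset S_0$, then the flow has a rest point in $S_0$.

For $\delta>0$, a partition of unity gives a smooth field $g_\delta$ with

$$g_\delta(\xi)\in\operatorname{conv}\bigcup_{\|\xi'-\xi\|\le\delta}G(\xi').$$

The solutions of the inclusion on $[0,T]$ that start in $\mathcal X$ form a compact set. Moreover, for any tolerance and all small $\delta$, each solution of $\dot\xi=g_\delta(\xi)$ starting in $\mathcal X$ exists on $[0,T]$ and stays within that tolerance of one of them [16, §§7–8].

So for small $\delta$, the flow $\phi_t$ of $g_\delta$ keeps $\mathcal X$ inside a closed ball $S_2$ during $[0,T]$, and $\phi_T(\mathcal X)\subset\operatorname{int}\mathcal X$. Cut off $g_\delta$ outside $S_2$ to make the flow complete. Horn's theorem with $S_1=\operatorname{int}\mathcal X$ and $S_0=\operatorname{conv}\phi_T(\mathcal X)$ gives $\xi_\delta\in\mathcal X$ with $g_\delta(\xi_\delta)=0$.

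Let $\xi$ be a limit point of $\xi_\delta$ as $\delta\to0$. Since $G$ is upper semicontinuous and $G(\xi)$ is closed and convex, $0\in G(\xi)$. ∎

### C. Proof of Lemma 2

The constant $C$ may increase from line to line.

We begin with a form of Davenport's principle [17]. Let $S\subset[0,1]^r$ have complexity at most $E'$ and contain no point of $M^{-1}\mathbb Z^r$. Then

$$\operatorname{vol}S\le r2^{r-1}(E'+1)/M. \tag{9}$$

To see this, let $\nu$ put mass $1/M$ at each of $0,1/M,\dots,1$. A line parallel to an axis meets $S$ in at most $E'+1$ intervals. On each interval, $\nu$ and length differ by at most $1/M$. Replace Lebesgue measure by $\nu$ one coordinate at a time, using that $\nu$ has total mass at most 2. Since $\nu^{\otimes r}(S)=0$, (9) follows.

Let $A$ be the set of all $p\in U$ that admit a vector $\lambda$ as in hypothesis 2. By (S1), $A$ has complexity at most $E^C$. Neither $B$ nor $U\setminus A$ meets $M^{-1}\mathbb Z^r$, so (9) gives

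$$\operatorname{vol}B\le E^C/M,\qquad\operatorname{vol}(U\setminus A)\le E^C/M. \tag{10}$$

It remains to bound $\operatorname{vol}A$ by $\operatorname{vol}B$, for which we follow the Jacobian argument of [10]. By (S1) and (S2), there is a selection $\lambda(p)$ on $A$ whose graph has complexity at most $E^C$. It is $C^1$ on an open set $A'\subset A$ of full measure in $A$. Put

$$G_t(p)=p+t\lambda(p),\qquad J(p,t)=\det\big(I+tD\lambda(p)\big).$$

Fix $t\in[1-\epsilon,1]$, so that $G_t(A)\subset B$. A point $p\in A'$ with $J(p,t)\ne0$ is isolated in its fiber of $G_t$. By (S1), each fiber has at most $E^C$ connected components, and hence at most $E^C$ such points. The area formula gives

$$\int_{A'}|J(p,t)|\,dp\le E^C\operatorname{vol}B. \tag{11}$$

For each $p$, the function $J(p,\cdot)$ is a polynomial of degree at most $r$ with $J(p,0)=1$. All norms on such polynomials are equivalent, so

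$$\int_{1-\epsilon}^1|J(p,t)|\,dt\ge c$$

for some $c=c(r,\epsilon)>0$. Integrating (11) over $t$ yields $c\operatorname{vol}A\le E^C\operatorname{vol}B$. With (10), we obtain $\operatorname{vol}U\le E^C/M$. Since $\operatorname{vol}U>0$ and $E\ge2$, it follows that $M\le E^C$. ∎

## References

[1] C. Huang, H. Shim, S. Yu, and B. D. O. Anderson, "Mode consensus algorithms with finite convergence time," arXiv:2403.00221, 2024.

[2] F. Kuhn, T. Locher, and S. Schmid, "Distributed computation of the mode," in *Proc. ACM PODC*, 2008.

[3] E. Natale and I. Ramezani, "On the necessary memory to compute the plurality in multi-agent systems," arXiv:1901.06549, 2019.

[4] T.-L. Breitkopf, J. Dallot, A. El-Hayek, and S. Schmid, "Ranking opinions with few states in population protocols," arXiv:2605.18707, 2026.

[5] S. Dolev, M. Gouda, and M. Schneider, "Memory requirements for silent stabilization," *Acta Informatica*, vol. 36, pp. 447–462, 1999.

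[6] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

[7] J. Finocchiaro, R. Frongillo, and B. Waggoner, "Unifying lower bounds on prediction dimension of consistent convex surrogates," arXiv:2102.08218, 2021.

[8] A. Agarwal and S. Agarwal, "On consistent surrogate risk minimization and property elicitation," in *Proc. COLT*, 2015.

[9] E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro, "Trading off consistency and dimensionality of convex surrogates for the mode," arXiv:2402.10818, 2024.

[10] N. H. Katz and K. M. Rogers, "On the polynomial Wolff axioms," *Geom. Funct. Anal.*, vol. 28, 2018.

[11] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[13] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, 2012.

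[14] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[15] W. A. Horn, "Some fixed point theorems for compact maps and flows in Banach spaces," *Trans. Amer. Math. Soc.*, vol. 149, pp. 391–404, 1970.

[16] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[17] H. Davenport, "On a principle of Lipschitz," *J. London Math. Soc.*, vol. 26, pp. 179–183, 1951.
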